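# FOURIER AND HERMITE SERIES ESTIMATES OF REGRESSION FUNCTIONS WHEN THE DESIGN HAS NO DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

Greblicki and Pawlak studied the regression estimate $\hat m(x)=\sum Y_i\varphi_N(x,X_i)/\sum\varphi_N(x,X_i)$, with the Dirichlet or the Hermite kernel, when $X$ has a density in $L_p$, $p>1$. That assumption says that $f_h(x)=\mathrm P\{|X-x|\le h\}/2h$ is bounded in $L_p$. We let $\|f_h\|_p$ grow like $\exp\{C\log^a(1/h)\}$, which admits singular laws, and show that the critical exponent is $a=2/3$. If $a\le 2/3$, $\mathrm E|Y|^q<\infty$ for some $q>1$, and $N=\lfloor n^U\rfloor$ with $U$ uniform on $(0,1)$, then $\hat m(X)\to m(X)$ in probability. On the other hand, there is a pair with $Y=m(X)\in\{0,1\}$ which meets the growth condition for every $a>2/3$ and for which $\hat m(X)\to1-m(X)$ in probability. This happens for every truncation, even a data-driven one, that does not depend on $x$, tends to infinity, and keeps the frequency of the kernel below $n$.

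*Key words and phrases:* Regression function, Fourier series, Hermite series, singular distribution, entropy, inconsistency.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, let $\mu$ be the law of $X$, and let $m(x)=\mathrm E\{Y|X=x\}$. Greblicki and Pawlak [6] examined the estimate $\hat m=\hat g/\hat f$, where

$$\hat g(x)=n^{-1}\sum_{i=1}^nY_i\varphi_N(x,X_i),\qquad \hat f(x)=n^{-1}\sum_{i=1}^n\varphi_N(x,X_i),$$

and $\varphi_N$ is the kernel of the trigonometric or the Hermite series. Their consistency theorems need no smoothness of $m$, but they require $\mu$ to have a density in $L_p$, $p>1$. We ask how far this requirement can be relaxed if we are free to choose $N$.

Put $f_h(x)=\mu[x-h,x+h]/2h$ and consider the condition

$$\|f_h\|_p\le\exp\{C(\log(1/h))^a\}\quad\text{for some }p>1,\ C<\infty\text{ and all small }h.\tag{1}$$

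For $a=0$ it is equivalent to having a density in $L_p$. For $0<a<1$ it admits singular laws. For example, let the binary digits of $X$ at the places $\lfloor k^{1/a}\rfloor$ vanish, and let the others be independent and fair.

We show that a randomized truncation makes both estimates consistent in probability at the point $X$ under (1) with $a\le2/3$, provided that $Y$ has a moment of order greater than one. For $a<2/3$ they are also consistent at $\mu$-almost every point (Theorem 1). For $a>2/3$ they may converge to $1-m$, although the observations are free of noise. One distribution does this for all truncations described in the Summary (Theorem 2). No nonrandom sequence $N(n)$ of the kind allowed in [6] works for the whole class (1), however small $a>0$ is (Theorem 3).

The kernel estimate with a suitable nonnegative kernel is consistent for every $\mu$, see Devroye [3] as well as Greblicki, Krzyżak and Pawlak [5]. The consistency theorems for the series estimates in [6], and for the related classification rules in Devroye, Györfi and Lugosi ([4], Chapter 17), assume a density. For a density, the bias is governed by almost everywhere convergence of Fourier series, see Hunt [8] and, for the class $L\log L$, the recent preprint [10]. By the strong summability theorem of Marcinkiewicz [9], the Fourier sums of any density converge at almost every point along most values of $N$. These results concern Lebesgue-almost all points and say nothing on the set that carries a singular law.

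The closest result for singular measures that we know is due to Poltoratski [11]. It says that the ratio of the Cauchy integrals of $m\mu$ and $\mu$ tends to $m$ almost everywhere with respect to the singular part of $\mu$. Our example shows that ratios of partial sums behave quite differently. Failures of local averaging rules are known in infinite dimension, see Cérou and Guyader [2]. There the differentiation theorem breaks down, whereas on the line it holds for every $\mu$.

Two ideas in the proofs are borrowed. The square function in Lemma 4 comes from the theory of strong summability [9], [15]. The principle that slow growth of entropy makes a measure nearly uniform at most places and scales is familiar from Hochman [7].

## 2. Trigonometric and Hermite series estimates

In the trigonometric case $X\in[-\pi,\pi]$ and

$$\varphi_N(x,y)=\frac{\sin\lambda_N(x-y)}{2\pi\sin((x-y)/2)},\qquad\lambda_N=N+1/2 .$$

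In the Hermite case $X$ is real, $h_k$ are the orthonormal Hermite functions, and

$$\varphi_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y),\qquad\lambda_N=(2N+1)^{1/2}.$$

We call $\lambda_N$ the frequency of the kernel. The conditions imposed on $N$ in Theorems 1 and 5 of [6] read $N\to\infty$ and $\lambda_N/n\to0$. We set $\hat m=0$ where $\hat f=0$. The letters $C,c$ denote positive constants that may change from line to line.

For $\lambda\ge1$ and a finite signed measure $\sigma$, with total variation $\|\sigma\|$, let

$$s_\lambda(u)=\frac{\sin\lambda u}{\pi u},\qquad K_\lambda(u)=\min(\lambda,1/|u|),\qquad S_\lambda\sigma(x)=\int s_\lambda(x-y)\,d\sigma(y).$$

We have

$$|s_\lambda|\le K_\lambda,\qquad|s_\lambda'|\le C\lambda K_\lambda,\tag{2}$$

and, for every bounded interval $B$,

$$\Big|\int_Bs_\lambda(x-y)\,dy-1_B(x)\Big|\le\frac{C}{1+\lambda\,\mathrm{dist}(x,\partial B)}.\tag{3}$$

For the Hermite kernel, uniformly for $x,y$ in a bounded set,

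$$\varphi_N(x,y)=s_\lambda(x-y)+O(N^{-1/2})\quad\text{whenever }\lambda=\lambda_N+O(N^{-1/2}).\tag{4}$$

This is the formula of Sansone [12] quoted in Section 5 of [6], combined with $|\partial s_\lambda/\partial\lambda|\le1$. Hence, for both kernels,

$$\varphi_N(x,y)=s_{\lambda_N}(x-y)+O(1),\qquad x,y\in[0,1].\tag{5}$$

Further, $|h_k(y)|\le C(k+1)^{-1/4}(1+|y|)^{1/3}$, see Szegö ([14], Theorem 8.91.3 and p. 242). By the Christoffel–Darboux formula, the Hermite kernel therefore satisfies

$$|\varphi_N(x,y)|\le C(x)|y|^{-2/3},\qquad|y|\ge2|x|+1.\tag{6}$$

The randomized truncation is

$$N=\lfloor n^U\rfloor,\tag{7}$$

where $U$ is uniform on $(0,1)$ and independent of everything else. With (7) we associate $\lambda=n^U$ in the trigonometric case and $\lambda=(2n^U)^{1/2}$ in the Hermite case. In both cases $t=\log_2\lambda$ is uniform on an interval whose left end is fixed and whose right end tends to infinity.

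**LEMMA 1.** *Let $N,\lambda$ be as above, let $\sigma$ be a finite signed measure without atoms, and fix $x$.*

(i) *If $\sigma$ vanishes near $x$, then $S_\lambda\sigma(x)\to0$ in probability.*

(ii) *Let $x$ be interior to a bounded interval $B$. In the trigonometric case let $|x|<\pi$ and let $\sigma$ be carried by $[-\pi,\pi]$. Then $\int\varphi_N(x,y)\,d\sigma(y)-S_\lambda(1_B\sigma)(x)\to0$ in probability.*

PROOF. In (i), $d\sigma(y)/(x-y)$ is a finite measure without atoms. Wiener's theorem on the mean square of its Fourier transform gives $\Lambda^{-1}\int_\Lambda^{2\Lambda}|S_\lambda\sigma(x)|^2d\lambda\to0$, which implies (i).

For (ii), take a large integer $b$. In the Hermite case let $\sigma^b$ be the restriction of $\sigma$ to $[-b,b]$. By (4) and (6), $\int\varphi_N\,d\sigma$ differs from $S_\lambda\sigma^b(x)$ by at most $C(x)\|\sigma\|b^{-2/3}+o(1)$.

In the trigonometric case Poisson's formula gives $\varphi_N(x,y)=\sum_ls_\lambda(x-y-2\pi l)$ for $N<\lambda<N+1$. By partial summation, the terms with $|l|>b$ add up to at most $C/(b|\sin\pi\lambda|)$ in modulus. This is at most $Cb^{-1/2}$ outside an event of limiting probability $O(b^{-1/2})$. The other terms yield $S_\lambda\sigma^b(x)$, where $\sigma^b$ is now the sum of the translates of $\sigma$ by $2\pi l$, $|l|\le b$.

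In both cases (i) applies to $\sigma^b-1_B\sigma$. It remains to let $b\to\infty$. ∎

## 3. Partial sums of singular measures

Let $\mathcal D_j$ be the family of half-open dyadic intervals of length $2^{-j}$, and let $I_j(x)$ be the one containing $x$. For a dyadic interval $Q$, let $Q^*$ be the union of $Q$ and its two neighbours of the same length. In this section the measures $\mu,\nu$ live on $[0,1)$, and integrals $dx$ are taken over $[0,1)$. We write $\nu_j(x)=2^j\nu(I_j(x))$.

A function constant on each member of $\mathcal D_j$ is called a $j$-step function. If $W\ge0$ is such a function, then

$$\int\frac{W}{\mu_j}\,d\mu\le\int W\,dx.\tag{8}$$

Fix $A>0$ and $1/2\le a\le2/3$. Let $\mathcal M$ be the class of finite positive measures $\nu$ such that, for some $r\in(1,2]$,

$$\int\nu_j^r\,dx=O(\exp\{(r-1)Aj^a\}).\tag{9}$$

These measures have no atoms. Throughout the section $\mu\in\mathcal M$ is a probability measure and $\nu\in\mathcal M$ is nonzero.

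For a large integer $J$, let $\mathrm P_J$ and $\mathrm E_J$ refer to independent $x$ and $t$, where $x$ has law $\mu$ and $t$ is uniform on $[J,2J)$. We put

$$\lambda=2^t,\qquad j=\lfloor t\rfloor,\qquad\kappa=\lceil4\log_2J\rceil .$$

A quantity $\Delta$ is *negligible* if there is $\gamma>0$ such that $\mathrm P_J\{|\Delta|>\delta\mu_j(x)\}=O(J^{-\gamma})$ for each $\delta>0$. By (8), it is enough that $|\Delta|\le W_j(x)$ for $j$-step functions with $\mathrm E_J\int W_j\,dx=O(J^{-\gamma})$.

The entropies $H_j=H_j(\nu)=\int\nu_j\log\nu_j\,dx$ do not decrease in $j$. Jensen's inequality and (9) give $H_j\le A\|\nu\|j^a+O(1)$. Hence, for large $J$ and $0\le u,v\le J$,

$$\mathrm E_J(H_{j+u}-H_{j-v})\le(u+v)\frac{H_{3J}-H_0}{J}\le3A(u+v)\|\nu\|J^{a-1}.\tag{10}$$

Pinsker's inequality says that $\|\nu_{j+u}-\nu_{j-v}\|_1^2\le2\|\nu\|(H_{j+u}-H_{j-v})$. Thus

$$\mathrm E_J\|\nu_{j+u}-\nu_{j-v}\|_1=O(J^{-1/7}),\qquad0\le u,v\le\kappa.\tag{11}$$

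Let $Q=I_{j-\kappa}(x)$. We split $S_\lambda\nu(x)$ into the integral $S'\nu$ over $Q^*$ and the integral $S''\nu$ over its complement.

**LEMMA 2.** *The difference $S'\nu-\nu_j(x)$ is negligible.*

PROOF. For a signed measure $\sigma$ define the $j$-step function

$$G\sigma(x)=\sum_{I\in\mathcal D_j,\ I\subset Q^*}\frac{|\sigma|(I)}{2^{-j}+\mathrm{dist}(I,I_j(x))}.$$

Then $\int G\sigma\,dx\le C\kappa\|\sigma\|$. By (2), replacing $\nu$ with $\nu_{j+\kappa}\,dy$ changes $S'\nu$ by at most $C2^{-\kappa}G\nu$. Replacing $\nu_{j+\kappa}$ with $\nu_{j-\kappa}$ changes it by at most $CG((\nu_{j+\kappa}-\nu_{j-\kappa})dy)$. Both changes are negligible, the second by (11).

By (3),

$$\Big|\int_{Q^*}s_\lambda(x-y)\nu_{j-\kappa}(y)\,dy-\nu_{j-\kappa}(x)\Big|\le\frac{C2^{j-\kappa}\nu(Q^*)}{1+2^j\,\mathrm{dist}(I_j(x),\partial Q)}.$$

The right side is a $j$-step function with integral at most $C\kappa2^{-\kappa}\|\nu\|$. Finally, $\nu_{j-\kappa}-\nu_j$ is negligible by (11). ∎

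For $Q'\in\mathcal D_{j-\kappa}$ put

$$V(Q')=\Big(\sum_{I\in\mathcal D_j,\ I\subset Q'}\nu(I)^2\Big)^{1/2},\qquad V_j=\sum_{Q'}V(Q').$$

**LEMMA 3.** *For large $J$, $\mathrm E_JV_j\le C\|\nu\|J^{a-1}$, where $C$ depends only on $A$.*

PROOF. Call a dyadic interval heavy if it carries more than $2/3$ of the $\nu$-mass of its parent. A member of $\mathcal D_{i-1}$ of mass $w$, split in the proportions $\theta$ and $1-\theta$, contributes

$$w\,[\log2+\theta\log\theta+(1-\theta)\log(1-\theta)]\ge0$$

to $H_i-H_{i-1}$. This is at least $cw$ if $\theta>2/3$. So the heavy members of $\mathcal D_i$ have total mass at most $C(H_i-H_{i-1})$.

Assign each $I\in\mathcal D_j$ contained in $Q'$ to the smallest heavy interval $B$ with $I\subset B\subsetneq Q'$, or to $B=Q'$ if there is none. If $B\in\mathcal D_{j-u}$, then $\nu(I)\le(2/3)^u\nu(B)$. The sum of $\nu(I)^2$ over the intervals assigned to $B$ is thus at most $(2/3)^u\nu(B)^2$. Since the square root is subadditive,

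$$V_j\le(2/3)^{\kappa/2}\|\nu\|+C\sum_{0\le u<\kappa}(2/3)^{u/2}(H_{j-u}-H_{j-u-1}).$$

Here $(2/3)^{\kappa/2}\le1/J$. Each entropy increment has mean at most $(H_{3J}-H_0)/J$, which is bounded in (10). ∎

The exponent $2/3$ comes from the next lemma.

**LEMMA 4.** *For every $\delta>0$ and all large $J$,*

$$\mathrm P_J\{|S''\nu|>\delta\mu_j(x)\}\le C\big(\|\nu\|J^{3a-2}/\delta\big)^{1/3},$$

*where $C$ depends only on $A$.*

PROOF. We first average over the frequency. A finite signed measure $\sigma$, with Fourier transform $\hat\sigma$, satisfies

$$2^{-j}\int e^{-\lambda^24^{-j}}|\hat\sigma(\lambda)|^2d\lambda\le C\iint e^{-4^{j-1}(y-y')^2}d|\sigma|(y)\,d|\sigma|(y')\le C\sum_{I\in\mathcal D_j}|\sigma|(I)^2 .$$

Apply this, for fixed $x$ and $j$, to $d\nu(y)/(x-y)$ restricted to the complement of $Q^*$. We obtain $\int_j^{j+1}|S''\nu|^2dt\le C\Gamma^2$, where

$$\Gamma^2=\sum_{I\in\mathcal D_j,\ I\not\subset Q^*}\frac{\nu(I)^2}{\mathrm{dist}(I,I_j(x))^2}.$$

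Hence, for $\Lambda\ge1$,

$$\mathrm P_J\{|S''\nu|>\Lambda\Gamma\}\le C\Lambda^{-2}.\tag{12}$$

Let $T=\lceil(2A+2)(2J)^a\rceil$ and $R=I_{j-T}(x)$. For large $J$ we have $\kappa<T<J$. Then $\Gamma\le\Gamma_1+\Gamma_2$, where $\Gamma_1^2$ collects the terms with $I\subset R^*$ and $\Gamma_2^2$ the others.

*The term $\Gamma_2$.* Take $r\le2$ from (9). We have $\Gamma_2^r\le\sum\nu(I)^r\,\mathrm{dist}(I,I_j(x))^{-r}$, where all the distances are at least $2^{T-j}$. Therefore

$$\int\Gamma_2^r\,dx=O\Big(2^{-(r-1)T}\int\nu_j^r\,dx\Big)=O(\exp\{-(r-1)J^a\}).$$

Since $\Gamma_2$ is a $j$-step function, (8) gives

$$\mathrm E_J(\Gamma_2/\mu_j)=O(J^{-1}).\tag{13}$$

*A maximal function.* Let $W(x)$ be the maximum of $\mu(B)/|B|$ over the intervals $B$ that are unions of members of $\mathcal D_j$ and satisfy $x\in B\subset R^*$. This is a $j$-step function. The Hardy–Littlewood maximal function of $\psi\ge0$ obeys

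$$\int_RM\psi\le C|R|+C\int\psi\log^+\psi,$$

see Stein ([13], Chapter I). Apply this to $\psi=1_{R'}\mu_j/\mu_{j-T}$ for each of the three intervals $R'$ forming $R^*$ that has positive mass. Multiply by $\mu(R')/|R'|$ and sum over $R'$ and $R$. Since $z\log^+z\le z\log z+1$, we get

$$\int W\,dx\le C\,(1+H_j(\mu)-H_{j-T}(\mu)).$$

By (8), (10) and $a\ge1/2$,

$$\mathrm E_J(W/\mu_j)\le CJ^{2a-1}.\tag{14}$$

*The term $\Gamma_1$.* Let $\Phi$ be the distribution function of $\mu$. Consider $Q'\in\mathcal D_{j-\kappa}$ with $Q'\subset R^*\setminus Q^*$, and let $\xi_{Q'}$ be its midpoint. The smallest interval containing $Q'$ and $I_j(x)$ has length at most $3\,\mathrm{dist}(Q',I_j(x))$. Thus

$$|\Phi(x)-\Phi(\xi_{Q'})|\le3W(x)\,\mathrm{dist}(Q',I_j(x)).$$

Consequently $\Gamma_1\le3WZ$, where

$$Z^2=\sum_{Q'\in\mathcal D_{j-\kappa}}\frac{V(Q')^2}{(\Phi(x)-\Phi(\xi_{Q'}))^2}.$$

Under $\mu$ the variable $\Phi(x)$ is uniform on $[0,1]$. For $z>0$, the points with $|\Phi(x)-\Phi(\xi_{Q'})|\le V(Q')/z$ for some $Q'$ have measure at most $2V_j/z$. The integral of $Z^2$ over the other points is at most $2zV_j$. So $\mu\{Z>z\}\le4V_j/z$, and Lemma 3 gives

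$$\mathrm P_J\{Z>z\}\le C\|\nu\|J^{a-1}/z.\tag{15}$$

*Combining the bounds.* We have $|S''\nu|\le\delta\mu_j$ as soon as

$$|S''\nu|\le\Lambda\Gamma,\qquad\Gamma_2\le\frac{\delta\mu_j}{2\Lambda},\qquad W\le\Lambda J^{2a-1}\mu_j,\qquad Z\le\frac{\delta J^{1-2a}}{6\Lambda^2}.$$

Put $\theta=\|\nu\|J^{3a-2}/\delta$. We may assume that $\theta<1$. By (12)–(15), the probability that one of the four inequalities fails is at most $C/\Lambda+C\Lambda^2\theta+O(\Lambda/J)$. Choose $\Lambda=\theta^{-1/3}$. Then $\Lambda=O(J^{1/6})$, so the last term is $o(1/\Lambda)$. ∎

At $a=2/3$ Lemma 4 does not make $S''\mu$ small, and we must exclude that it cancels $S'\mu$.

**LEMMA 5.** *For $0<\delta<1/4$, $\ \limsup_J\mathrm P_J\{|S_\lambda\mu(x)|<\delta\mu_j(x)\}\le C\delta^{1/2}$.*

PROOF. Let $\xi$ be the midpoint of $I=I_j(x)$. In $S''\mu$ replace the denominator $x-y$ with $\xi-y$. The change is at most

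$$C2^{-j}\int_{|y-\xi|\ge2^{\kappa-j}}(\xi-y)^{-2}d\mu(y),$$

a $j$-step function with integral $O(2^{-\kappa})$. By Lemma 2, $S_\lambda\mu(x)$ therefore equals $\mu_j(x)(1+\alpha\sin(\lambda x+\beta))$ up to a negligible term. For given $J$, the real numbers $\alpha,\beta$ depend only on $\lambda$ and $I$.

Let $F=\{x\in I:|1+\alpha\sin(\lambda x+\beta)|<2\delta\}$. This set is empty unless $|\alpha|>1/2$, and in that case the sine is confined on $F$ to an interval of length $8\delta$. Since $1\le\lambda|I|<2$, $F$ consists of at most two intervals, of total length at most $C\delta^{1/2}|I|$. Covering them by members of $\mathcal D_{j+\kappa}$, we find

$$\mu(F)\le(C\delta^{1/2}+2^{2-\kappa})\mu(I)+\int_I|\mu_{j+\kappa}-\mu_j|\,dx.$$

Sum over $I$, average over $t$, and use (11). ∎

## 4. Consistency of the estimates

**THEOREM 1.** *Let $\mu$ satisfy* (1) *with $a\le2/3$, let $\mathrm E|Y|^q<\infty$ for some $q>1$, and let $N$ be given by* (7). *Then, for both the trigonometric and the Hermite estimate,*

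$$\hat m(X)\to m(X)\quad\text{in probability}.$$

*If $a<2/3$, then also $\hat m(x)\to m(x)$ in probability for $\mu$-almost all $x$.*

PROOF. We may assume that $a\ge1/2$ and $q\le2$. Since $\|f_h\|_1=1$, we may also assume that $p\le2$. By (1), $\mu$ has no atoms.

It is enough to treat $x$ inside one interval of positive mass between consecutive integers, with $|x|<\pi$ in the trigonometric case. The argument is the same for all such intervals, and we write it for $[0,1)$. From now on $\mu$ denotes the conditional law of $X$ on $[0,1)$. We divide $\hat f$ and $\hat g$ by $\mathrm P\{0\le X<1\}$, which does not change $\hat m$.

Since $\mu_j\le Cf_{2^{-j}}$, (9) holds for $\mu$ with $r=p$ and some $A$. If $0\le\psi\in L_q(\mu)$, then $\psi\mu\in\mathcal M$ with the same $A$. Indeed, take $r>1$ with $r/q+(r-1)/(p-1)\le1$. The ratio $(\psi\mu)_j/\mu_j$ is a conditional expectation of $\psi$, so Hölder's inequality gives

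$$\int(\psi\mu)_j^r\,dx=\int\Big(\frac{(\psi\mu)_j}{\mu_j}\Big)^r\mu_j^{r-1}d\mu\le\|\psi\|_{L_q(\mu)}^r\Big(\int\mu_j^p\,dx\Big)^{(r-1)/(p-1)}.$$

*The sampling error.* For fixed $x$ both kernels satisfy

$$|\varphi_N(x,y)|\le C(x)\big(1+K_\lambda(x-y)1_{[0,1)}(y)\big).$$

In the Hermite case this follows from (4) and (6). Put $\eta=1-1/q$, $d\omega(y)=(1+\mathrm E\{|Y|^q|X=y\})\,d\mu(y)$, and

$$W_j(x)=\Big(\sum_{I\in\mathcal D_j}\frac{\omega(I)}{(2^{-j}+\mathrm{dist}(I,I_j(x)))^q}\Big)^{1/q}\ge1 .$$

For independent centred variables, $\mathrm E|\sum Z_i|^q\le2\sum\mathrm E|Z_i|^q$, see von Bahr and Esseen [1]. Hence, given $U$, both $\hat f(x)$ and $\hat g(x)$ deviate from their means by at most $C(x)n^{-\eta}W_j(x)$ in $L_q$, where $j=\lfloor\log_2\lambda\rfloor$.

We have $\int W_j\,dx\le(\int W_j^q\,dx)^{1/q}\le C2^{\eta j}$. By (8), the series $\sum_j(j+1)^{-2}2^{-\eta j}W_j/\mu_j$ converges $\mu$-almost everywhere. At its points of convergence the deviations are at most $C(x)(j+1)^2(\lambda/n)^\eta\mu_j(x)$. The factor $(j+1)^2(\lambda/n)^\eta$ tends to zero for every $U<1$.

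The set $\{\inf_j\mu_j<\varepsilon\}$ is a disjoint union of dyadic intervals with $\mu(I)<\varepsilon|I|$, so it has measure at most $\varepsilon$. Thus $\inf_j\mu_j>0$ almost everywhere with respect to $\mu$. Together with Lemma 1(ii), these facts show that for $\mu$-almost all $x$

$$\frac{\hat f(x)-S_\lambda\mu(x)}{\mu_j(x)}\to0,\qquad\frac{\hat g(x)-S_\lambda(m\mu)(x)}{\mu_j(x)}\to0\qquad\text{in probability}.\tag{16}$$

*The case $a<2/3$.* Let $\nu$ be one of $\mu$, $m^+\mu$, $m^-\mu$. By Lemmas 2 and 4, $S_\lambda\nu-\nu_j$ is negligible, so the corresponding probabilities are summable along $J=2^i$. For $\mu$-almost all $x$ and all rational $\delta>0$, the proportion of $t\in[2^i,2^{i+1})$ with $|S_\lambda\nu(x)-\nu_j(x)|>\delta\mu_j(x)$ therefore tends to zero.

By the martingale convergence theorem, $(m\mu)_j/\mu_j\to m$ almost everywhere with respect to $\mu$. Now (16) gives $\hat f(x)/\mu_j(x)\to1$ and $\hat g(x)/\mu_j(x)\to m(x)$ in probability. Both assertions follow.

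*The case $a=2/3$.* The range of $t$ can be filled, up to a vanishing proportion, with disjoint intervals $[J,2J)$, by starting from its right end. Thus bounds on $\limsup\mathrm P_J$ for $S_\lambda$ remain valid under (7).

Choose a dyadic step function $\psi$ with $\int|m-\psi|\,d\mu\le\varepsilon$, and write

$$S_\lambda(m\mu)(x)-\psi(x)S_\lambda\mu(x)=S_\lambda((m-\psi)\mu)(x)+S_\lambda((\psi-\psi(x))\mu)(x).$$

The last term tends to zero in probability by Lemma 1(i). For $\nu=(m-\psi)^\pm\mu$, Lemmas 2 and 4 and (8) give

$$\limsup_J\mathrm P_J\{|S_\lambda\nu|>3\delta^2\mu_j\}\le\varepsilon/\delta^2+C(\varepsilon/\delta^2)^{1/3}.$$

Now use Lemma 5 and (16). Outside an event whose probability has upper limit at most

$$C\delta^{1/2}+2\varepsilon/\delta^2+C(\varepsilon/\delta^2)^{1/3},$$

we have $|\hat f|\ge\delta\mu_j/2$ and $|\hat g-\psi\hat f|\le7\delta^2\mu_j$ at the point $X$. Then $|\hat m(X)-\psi(X)|\le14\delta$. Also $\mu\{|m-\psi|>\delta\}\le\varepsilon/\delta$. Letting first $\varepsilon$ and then $\delta$ tend to zero finishes the proof. ∎

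## 5. Convergence to a wrong limit

At each stage of the construction, a small fraction $\varepsilon$ of the mass of an interval is squeezed into a tiny core and its response is reversed. The rest is divided equally among $L$ dyadic distances from the core. At distance $d$ the local density is then proportional to $1/(Ld)$, while the tail of the kernel receives about $\varepsilon/d$ from the core. If $\varepsilon L$ is large, the core determines the estimate.

For $k\ge3$ let $\varepsilon_k=1/(k\log^2k)$, and let $L_k\ge k\log^3k$ be nondecreasing integers. We generate marks $l_3,l_4,\dots$ one after another.

* If $l_i=0$ for some $i$ with $k/2\le i<k$, then $l_k$ is uniform on $\{1,\dots,L_k\}$.
* Otherwise $l_k=0$ with probability $\varepsilon_k$, and with the remaining probability $l_k$ is uniform on $\{1,\dots,L_k\}$.

The $k$th *block* consists of the binary places $u_k+1,\dots,v_k$. The integers $u_k,v_k$, to be specified later, are functions of the marks preceding $l_k$, with $u_k\ge v_{k-1}$, $v_2=0$ and $v_k-u_k\ge3L_k$. We define $X\in[0,1)$ by its binary digits.

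* If $l_k=0$, the $k$th block is $100\cdots0$.
* If $l_k=l\ge1$, it begins with a one, then $l$ zeros, then a one.

These digits are called *forced*. All other digits are independent, fair, and independent of the marks.

Since $\sum\varepsilon_k<\infty$, almost surely only finitely many marks vanish. Let $Y\in\{0,1\}$ be the parity of their number. The marks can be read from the digits, so $Y=m(X)$. Whether a digit is forced is determined by the preceding digits. Hence, if at most $F_j$ of the first $j$ digits can be forced, then

$$\mu_j\le2^{F_j}.\tag{17}$$

Let $\mu^x$ be the restriction of $\mu$ to $\{y:m(y)=m(x)\}$. For $\lambda\ge3$, let $\Omega(\lambda,M)$ be the set of $x\in[0,1)$ for which some $b\ge\log\lambda$ satisfies

$$|S_\lambda\mu(x)|\ge Mb,\qquad|S_\lambda\mu^x(x)|\le b,\qquad\int K_\lambda^2(x-y)\,d\mu(y)\le\lambda b.\tag{18}$$

**LEMMA 6.** *There are $c>0$ and $\eta_k\to0$ with the following property. If $j=\lfloor\log_2\lambda\rfloor$ satisfies $j^5\le2^{\sqrt{L_k}}$, then*

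$$\mathrm P\big\{u_k+2L_k\le j\le v_k-L_k,\ \ X\notin\Omega(\lambda,c\sqrt{\log k})\big\}\le\eta_k .$$

PROOF. Let $k$ be large, and drop the index $k$ from $u,v,l,L,\varepsilon$. We work on the event $u+2L\le j\le v-L$, so that $L\le j$. Let $Q=I_u(x)$, let $w=\mu(Q)$, and let $\xi$ be the midpoint of $Q$. The interval $Q$ determines the earlier marks, and hence $u$ and $v$. Its mass lies in the core $B_0=[\xi,\xi+2^{-v})$ and in the intervals

$$B_i=[\xi+d_i,\xi+2d_i),\qquad d_i=2^{-u-i-2},\quad1\le i\le L,$$

according to the value of the $k$th mark. We have

$$\lambda d_i\ge2^{L-2},\qquad\lambda2^{-v}\le2^{1-L}.\tag{19}$$

Put

$$G_i(x)=\sum_{I\in\mathcal D_i}\frac{\mu(I)}{2^{-i}+\mathrm{dist}(I,I_i(x))}.$$

Then $G_i\ge1$ and $\int_0^1G_i\,dx\le C(i+1)$. After discarding a set whose measure tends to zero with $k$, uniformly in $\lambda$, we may assume the following.

(a) No mark of $x$ with index at least $k/2$ vanishes, and $l\ge\sqrt L$.

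(b) $G_i(x)\le j^3\mu_i(x)$ for all $i\le j$.

(c) $|\sin\lambda(x-\xi)|\ge(\log k)^{-1/2}$.

Indeed, (a) fails with probability at most $\sum_{i\ge k/2}\varepsilon_i+L^{-1/2}$. By (8), (b) fails with probability at most $C/j$. Given $Q$ and $l\ge1$, the interval $I_v(X)$ is uniformly distributed among the members of $\mathcal D_v$ in $B_l$. By (19), (c) then fails with probability $O((\log k)^{-1/2}+2^{-L})$.

Let $d=d_l$ and $b=\varepsilon w/(d\log k)$. Since $\varepsilon L\ge\log k$ and $2^l\ge j^5$, (b) gives

$$b\ge\frac{w}{Ld}=\frac{2^{l+2}}{L}\mu_u(x)\ge j^4\mu_u(x)\ge jG_u(x)\ge j.\tag{20}$$

Let $\sigma$ be $\mu$ or $\mu^x$. We consider three regions.

*Outside $Q$.* The distance from $x$ to the complement of $Q$ is at least $|Q|/4$. So $\int_{Q^c}K_\lambda(x-y)\,d\mu(y)\le CG_u(x)\le Cb$. This region contributes $O(b)$ to $S_\lambda\sigma(x)$ and $O(\lambda b)$ to the last integral in (18).

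*The intervals $B_1,\dots,B_L$.* The marks are independent of the fair digits, so $\sigma$ gives equal mass to all members of $\mathcal D_v$ within one $B_i$. Let $\rho$ equal $\sigma(B_i)/d_i$ on $B_i$, $1\le i\le L$, and vanish elsewhere. Since $\sigma(B_i)\le w/L$, (20) gives $\rho\le2^{i-l}b$ on $B_i$.

The intervals with $|i-l|\ge2$ are at distance at least $d/2$ from $x$, and $w/d\le Lb$. Therefore

$$\int K_\lambda(x-y)\rho(y)\,dy\le C(bj+w/d)\le Cbj,$$

$$\int K_\lambda^2(x-y)\rho(y)\,dy\le C(b\lambda+w/d^2)\le Cb\lambda .$$

By (19), $K_\lambda(x-\cdot)$ varies by a bounded factor on each member of $\mathcal D_v$. So the same bounds hold for $\sigma$ on this region. By (2), replacing $\sigma$ with $\rho\,dy$ changes the contribution to $S_\lambda\sigma(x)$ by at most $C\lambda2^{-v}bj\le Cb$. Finally, by (3) and (19),

$$\Big|\int s_\lambda(x-y)\rho(y)\,dy\Big|\le Cb\sum_{i\le l+1}2^{i-l}+\frac{Cb}{\lambda d}\sum_{l+2\le i\le L}2^{i-l}\le Cb .$$

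*The core.* By (a), $\mu(B_0)=\varepsilon w$. The distance from $x$ to $B_0$ is at least $d/2$, so the core contributes at most $4\varepsilon w/d^2\le C\lambda b$ to the last integral in (18).

A point of the core can have the same response as $x$ only if one of its later marks vanishes. Thus

$$\mu^x(B_0)\le\varepsilon w\sum_{i>k}\varepsilon_i\le\varepsilon w/\log k,$$

and the core contributes at most $2b$ to $|S_\lambda\mu^x(x)|$. By (2), its contribution to $S_\lambda\mu(x)$ is $\varepsilon w\,s_\lambda(x-\xi)+O(\varepsilon w\lambda2^{-v}/d)$. The remainder is $O(b)$, whereas (c) gives

$$|\varepsilon w\,s_\lambda(x-\xi)|\ge\frac{b\sqrt{\log k}}{2\pi}.$$

Adding the three contributions, we obtain (18) with $Cb$ in place of $b$ and $M=c\sqrt{\log k}$. By (20), $b\ge\log\lambda$. ∎

**LEMMA 7.** *There is a constant $C_0$ with the following property. Let $M\ge C_0$, $x\in[0,1)$ and $n\ge3$. For either estimate, with probability at least $1-2/n$,*

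$$|\hat m(x)-(1-m(x))|\le C_0/M$$

*simultaneously for all $N$ such that $3\le\lambda_N\le n$ and $x\in\Omega(\lambda_N,M)$.*

PROOF. Let $\hat f^x$ be the part of the sum $\hat f(x)$ that comes from the observations with $Y_i=m(x)$. If $\hat f(x)\ne0$, then $|\hat m(x)-(1-m(x))|=|\hat f^x/\hat f(x)|$.

Fix $N$, put $\lambda=\lambda_N$, and take $b$ from (18). By (5), the means of $\hat f(x)$ and $\hat f^x$ are $S_\lambda\mu(x)+O(1)$ and $S_\lambda\mu^x(x)+O(1)$. Moreover, $|\varphi_N(x,X)|\le CK_\lambda(x-X)$. So the averaged variables are bounded by $C\lambda$ and have second moments at most $C\lambda b$.

By Bernstein's inequality, with probability at least $1-2n^{-3}$ both averages are within

$$C\Big(\frac{b\lambda\log n}{n}\Big)^{1/2}+C\,\frac{\lambda\log n}{n}$$

of their means. This is at most $Cb$, because $\lambda n^{-1}\log n\le\log\lambda\le b$. Then $|\hat f^x|\le Cb$ and $|\hat f(x)|\ge(M-C)b$. There are at most $n^2$ values of $N$ to consider. ∎

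Call a truncation $N$ *admissible* if it is a function of the sample and of an independent randomization, $N\to\infty$ in probability, and $\mathrm P\{\lambda_N\le n\}\to1$. The rule may use full knowledge of the distribution, but $N$ may not depend on the point at which the estimate is evaluated.

**THEOREM 2.** *There is a pair $(X,Y)$ with $X\in[0,1)$, $Y=m(X)\in\{0,1\}$ and*

$$\|f_h\|_\infty\le\exp\{C(\log(1/h))^{2/3}(\log\log(1/h))^2\}\quad\text{for small }h,$$

*such that, for both estimates and every admissible truncation,*

$$\hat m(X)\to1-m(X)\quad\text{in probability}.$$

*In particular, this pair satisfies* (1) *for all $a>2/3$ and all $p>1$.*

PROOF. Put $l_2=v_2=0$ and

$$L_k=\lceil k\log^3k\rceil,\qquad\tau_k=3\sum_{i=3}^kL_i^2,\qquad u_k=v_{k-1},\qquad v_k=\tau_k+l_{k-1}L_k .$$

Then $\tau_k\le v_k\le\tau_k+L_k^2$, and the $k$th block has length between $2L_k^2$ and $4L_k^2$. The random shift in $v_k$ ensures that no fixed place is likely to be near the end of a block.

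Given a large $j$, define $k$ by $\tau_k<j\le\tau_{k+1}$. Then $j$ has the order of $k^3\log^6k$, and $L_k^2$ has the order of $j^{2/3}\log^2j$.

Only blocks with index at most $k+1$ meet the first $j$ places. Those with nonzero marks contain at most $\sum_{i\le k+1}(L_i+2)\le CL_k^2$ forced digits. The indices of successive zero marks at least double, so their blocks also have total length at most $CL_k^2$. By (17), $\mu_j\le\exp\{Cj^{2/3}\log^2j\}$, which gives the bound on $f_h$.

Now let $j=\lfloor\log_2\lambda\rfloor$ and $\lambda\to\infty$. We always have $u_k+2L_k\le\tau_k<j\le v_{k+1}$. Each of $v_k,v_{k+1}$ ranges over an arithmetic progression with step at least $L_k$, and takes any one value with probability at most $\max(\varepsilon_{k-1},1/L_{k-1})$. Since $L_{k+1}/L_k\to1$, with probability tending to one both are at distance at least $2L_{k+1}$ from $j$. In that case

$$u_i+2L_i\le j\le v_i-L_i\qquad\text{for }i=k\text{ or }i=k+1 .$$

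Also $j^5\le2^{\sqrt{L_k}}$ for large $j$. Lemma 6 therefore shows that $\mu(\Omega(\lambda,M))\to1$ as $\lambda\to\infty$, for every $M$.

An admissible $N$ is independent of $X$, so $\mathrm P\{X\in\Omega(\lambda_N,M)\}\to1$. Apply Lemma 7 conditionally on $X$, and let $M\to\infty$. ∎

The same construction shows that the randomization in Theorem 1 cannot be replaced with a fixed sequence.

**THEOREM 3.** *Fix one of the two estimates and a nonrandom admissible sequence $N(n)$. There is a pair with $X\in[0,1)$, $Y=m(X)\in\{0,1\}$ and $\|f_h\|_\infty\le\exp\{C(\log\log(1/h))^2\}$ for small $h$, such that $\hat m(X)\to1-m(X)$ in probability along a subsequence. This pair satisfies* (1) *for every $a>0$.*

PROOF. For a sequence $n_k$, put

$$j_k=\lfloor\log_2\lambda_{N(n_k)}\rfloor,\qquad L_k=\lceil(5\log_2j_k)^2\rceil,\qquad u_k=j_k-2L_k,\qquad v_k=j_k+L_k .$$

Let $n_k$ grow so fast that $L_k\ge\max(k\log^3k,2L_{k-1})$ and $u_k\ge\max(v_{k-1},j_k/2)$. If $u_k<j\le u_{k+1}$, at most $6L_k\le C\log^2j$ of the first $j$ digits are forced, and (17) gives the bound on $f_h$. Since $j_k^5\le2^{\sqrt{L_k}}$, Lemmas 6 and 7 give the convergence along $n_k$. ∎

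In Theorems 2 and 3, the function $x\mapsto\mathrm P\{|\hat m(x)-m(x)|<1/2\}$ tends to zero in $L_1(\mu)$ along a subsequence, and hence $\mu$-almost everywhere along a further one. So pointwise consistency fails at $\mu$-almost every point.

## 6. Conclusion

On the scale (1), the density assumption of [6] can be relaxed from $a=0$ to $a=2/3$, at the price of a randomized truncation and a moment of order greater than one. No admissible truncation goes further, even for bounded $Y$.

The results carry over to classification. Let $Y\in\{0,1\}$, and consider the rule that decides for class 1 when $\hat m(X)>1/2$. Its probability of error exceeds the Bayes risk by at most $\mathrm E\min(1,2|\hat m(X)-m(X)|)$. Theorems 1 and 2 give the following.

**COROLLARY.** *Under* (1) *with $a\le2/3$ and with the truncation* (7), *the probability of error of this rule tends to the Bayes risk. There is a distribution satisfying* (1) *for every $a>2/3$ whose Bayes risk is zero and for which the probability of error tends to one for every admissible truncation.*

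We have not decided whether consistency at $\mu$-almost every point also holds at the endpoint $a=2/3$, nor how much of the factor $(\log\log(1/h))^2$ in Theorem 2 is needed.
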